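\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,cite,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\n}[1]{\lVert #1\rVert}
\newcommand{\cB}{\overline{B}}
\newcommand{\Gr}{\operatorname{Graph}}
\newcommand{\HC}{\mathcal{H}_\infty}

\title{Exceptional Sets in the Borkar-Meyn Theorem:\\ Sharp Thresholds for Power-Law Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The stability theorem of \textbf{Ramaswamy and Bhatnagar} for stochastic recursive inclusions requires the rescaled drift to approach its limit at infinity locally uniformly, in the sense of graphs. For Lipschitz drifts they show that limits along rays suffice. We determine how far these statements can be improved in terms of Hausdorff content and Sobolev regularity. Let $d\ge2$ and let the step sizes be $(n+1)^{-\alpha}$, $1/2<\alpha\le1$. Suppose that the martingale noise, divided by $1+\n{x_n}$, has bounded conditional moments of order $q\ge2$ and gives conditional mass $O(\rho^s)$ to balls of radius $\rho$. Put $\kappa_0=(q-1/\alpha)/(q-1)$. Uniformity may be waived on arbitrary sets of vanishing $\kappa$-dimensional content if and only if $\kappa\le s$ and $\kappa<\kappa_0$. For continuous drifts of linear growth whose derivatives have bounded $L^p$ averages over large balls, a stable upper-semicontinuous limit along rays guarantees almost sure boundedness if and only if $p>d-\min\{s,\kappa_0\}$. The counterexamples are stochastic gradient algorithms for smooth objectives that equal $\n{x}^2/2$ far out on every ray. The positive results extend, through a series test, to nonincreasing Robbins-Monro step sizes.
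\end{abstract}

\section{Introduction}\label{intro}
\paragraph{}
We study the iterates in $\R^d$ generated by
\begin{equation}\label{sri}
x_{n+1}=x_n+a(n)\left[y_n+M_{n+1}\right],\qquad y_n\in h(x_n),\quad n\ge0,\ \text{where}
\end{equation}
\begin{itemize}
\item[(i)] the drift $h$ is a Marchaud map, for instance a continuous function of linear growth;
\item[(ii)] the step sizes $a(n)>0$ are square summable but not summable;
\item[(iii)] the noise terms $M_{n+1}$ are martingale differences.
\end{itemize}
The recursion is called \textit{stable} if $\sup_n\n{x_n}<\infty$ almost surely.

\paragraph{}
In $2000$, \textbf{Borkar and Meyn} \cite{BM} proved stability for Lipschitz $h$ when the rescaled drifts $h_c(x)=h(cx)/c$ converge, as $c\to\infty$, to a globally asymptotically stable field. In $2005$, \textbf{Bena\"{i}m, Hofbauer and Sorin} \cite{BHS} described the limit sets of bounded iterates for set-valued $h$. In $2015$, \textbf{Ramaswamy and Bhatnagar} \cite{RB} supplied the corresponding stability theorem. Their limiting map $h_\infty$ is computed separately along each ray. A further hypothesis, their $(A5)$, says that the graph of $h_c$ approaches that of $h_\infty$ locally uniformly. They prove that $(A5)$ is automatic for Lipschitz drifts, and so remove the uniform convergence hypothesis from the Borkar-Meyn theorem. Their treatment of stochastic gradient descent with a non-Lipschitz gradient has to assume $(A5)$.

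\paragraph{}
The later scaling criteria known to us keep one of these two hypotheses. The analysis of gradient methods in \cite{RB2} assumes the analogue of $(A5)$. The extensions to Markov noise by \textbf{Borkar, Chen, Devraj, Kontoyiannis and Meyn} \cite{BCDKM} and by \textbf{Liu, Chen and Zhang} \cite{LCZ} use a globally Lipschitz mean field. So does the recent boundedness theorem of \textbf{Paul, Shenoy and Mahindrakar} \cite{PSM}.

\paragraph{}
Some such hypothesis is needed. The planar drift
\[
h(u,v)=\Big(-u+\frac{4v}{1+v^2}\sqrt{1+u^2},\ 1-v\Big)
\]
satisfies $h_c(x)\to-x$ at every $x$. Yet every solution of $\dot x=h(x)$ has $v\to1$, and then $u\to\infty$. The question addressed here is how much of $(A5)$ is needed. The answer depends on the step sizes and on two features of the noise relative to $1+\n{x_n}$: the order $q$ of its bounded moments, and its small-ball exponent $s$. The noise assumption of \cite{RB} is the case $q=2$, $s=0$. A bounded density gives $s=d$.

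\paragraph{}
Theorem~\ref{stab} allows $(A5)$ to fail on sets whose $\kappa$-dimensional Hausdorff content tends to zero. It gives stability for nonincreasing step sizes, provided that
\begin{equation}\label{series}
0\le\kappa\le s\qquad\text{and}\qquad\sum_n a(n)^{\,q-\kappa(q-1)}<\infty .
\end{equation}
The case $\kappa=0$ is $(A5)$. Theorem~\ref{sharp} shows that, for $d\ge2$ and $a(n)=(n+1)^{-\alpha}$, neither condition in (\ref{series}) can be relaxed, even at the endpoints. It also shows that the Lipschitz hypothesis can be replaced by a bound on $L^p$ averages of $Dh$ exactly when
\begin{equation}\label{threshold}
p>d-\min\Big\{s,\ \frac{q-1/\alpha}{q-1}\Big\}.
\end{equation}
Thus the critical exponent is $d$ under the noise assumption of \cite{RB}, and it is $d-2+1/\alpha$ if the relative noise also has a bounded density. For $p\le d-1$ there is a single drift that makes the iterates almost surely unbounded whatever the noise. Its local Lipschitz constant can be made to grow arbitrarily slowly (Proposition~\ref{channel}).

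\paragraph{}
Several ingredients have precedents. \textbf{Borkar and Shah} \cite{BS} use distributional assumptions on the noise to discard null sets from the limiting inclusion. Our exceptional sets may be open, and the iterates may be trapped in them. The balance between noise moments and step sizes is studied, for a different question, in \cite{NNNM}. Motion between wells by single large jumps is familiar from heavy-tailed metastability, see \textbf{Imkeller and Pavlyukevich} \cite{IP}. Objectives fitted to the step sizes so that gradient descent diverges appear in \textbf{Patel and Berahas} \cite{PB}. Lemma~\ref{sob} and the cut-off in Proposition~\ref{cantor} adapt standard arguments relating Sobolev capacity to Hausdorff measure \cite{EG}. Prescribing a gradient with small cut-off pieces follows \textbf{Alberti} \cite{Al}.

\paragraph{}
Section~\ref{prelim} lists the assumptions. Section~\ref{secstab} proves the stability theorem and Section~\ref{secsob} applies it to Sobolev drifts. Section~\ref{secex} contains the examples and the sharp thresholds. Section~\ref{disc} discusses their scope.

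\section{Preliminaries and Assumptions}\label{prelim}
\subsection{Definitions and Notations}
\paragraph{}
Open and closed balls are written $B_r(x)$ and $\cB_r(x)$, and $d(x,A)$ is the distance from $x$ to $A$. A \textit{Marchaud map} has nonempty compact convex values, a closed graph and at most linear growth. For $c\ge1$ we put $h_c(x)=c^{-1}h(cx)$.

For $\kappa\ge0$ the \textit{Hausdorff content} $\HC^\kappa(E)$ is the infimum of $\sum_i\rho_i^\kappa$ over all finite or countable covers of $E$ by closed balls of radii $\rho_i>0$. In particular, $\HC^0(E)<1$ only if $E$ is empty. The letter $C$ denotes constants that may change from line to line.

\paragraph{}
Apart from textbook results in real analysis and martingale theory, we use two facts.
\begin{itemize}
\item[\textbf{(F1)}] (\cite{BHS}, Proposition 1.3, Lemma 3.5 and Theorem 3.6.) Let $h$ be Marchaud, $a(n)\to0$ and $\sum a(n)=\infty$. If a path of (\ref{sri}) is bounded and $\sum a(n)M_{n+1}$ converges, then its limit set is a nonempty, compact, internally chain transitive and invariant set of $\dot x\in h(x)$. In particular this inclusion has a bounded solution on $[0,\infty)$.
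\item[\textbf{(F2)}] (\textbf{Clarke, Ledyaev and Stern} \cite{CLS}.) Let $H$ be Marchaud, and let the origin be globally uniformly asymptotically stable for all solutions of $\dot x\in H(x)$. Then there is a $C^\infty$ function $V$ with compact sublevel sets such that $V(0)=0$, and such that $V(x)>0$ and $\max_{y\in H(x)}\langle\nabla V(x),y\rangle<0$ for $x\ne0$.
\end{itemize}

\subsection{The assumptions}
\paragraph{}
The sequences $x_n,y_n,M_n$ are adapted to a filtration $\{\mathcal F_n\}$. We write $E_n$ and $P_n$ for conditional expectation and regular conditional probability given $\mathcal F_n$. Let $K\ge1$, $2\le q<\infty$ and $0\le s\le d$.
\begin{itemize}
\item[\textbf{(A1)}] $h$ is Marchaud, and $\n y\le K(1+\n x)$ for $y\in h(x)$.
\item[\textbf{(A2)}] $1\ge a(0)\ge a(1)\ge\dots>0$ are deterministic, $\sum a(n)=\infty$ and $\sum a(n)^2<\infty$.
\item[$\mathbf{(N_{q,s})}$] Almost surely, $E_nM_{n+1}=0$, $E_n\n{M_{n+1}}^q\le K(1+\n{x_n})^q$, and
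\[
P_n\big(\n{M_{n+1}-z}\le\rho\,(1+\n{x_n})\big)\le K\rho^s\qquad\text{for all }z\in\R^d,\ \rho>0.
\]
\item[\textbf{(H)}] $H$ is a Marchaud map with $H(\lambda x)=\lambda H(x)$ for $\lambda>0$. There are $T>0$ and $\delta<1$ such that every solution of $\dot x\in H(x)$ with $\n{x(0)}\le1$ has $\n{x(T)}\le\delta$.
\end{itemize}
The small-ball bound is vacuous for $s=0$, and $(N_{q,s})$ implies $(N_{q,s'})$ for $s'\le s$. Under $(A2)$ and $(N_{q,s})$ we have $\sum a(n)^2E_n\n{M_{n+1}}^2<\infty$ on the event that the iterates are bounded. Hence $\sum a(n)M_{n+1}$ converges almost surely on that event, and $(F1)$ applies there.

\paragraph{}
The next two conditions link $h$ to $H$. Define the \textit{exceptional sets}
\[
\mathcal E_c(\eta,R)=\big\{x\in\cB_R(0):\ d\big((x,y),\Gr H\big)>\eta\ \text{ for some }y\in h_c(x)\big\}.
\]
\begin{itemize}
\item[\textbf{(R)}] (Limits along rays.) For every $x$, $\sup_{y\in h_c(x)}d(y,H(x))\to0$ as $c\to\infty$.
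\item[$\mathbf{(E_\kappa)}$] For all $\eta,R>0$, $\HC^\kappa(\mathcal E_c(\eta,R))\to0$ as $c\to\infty$.
\end{itemize}
Condition $(R)$ says that $H(x)$ contains the set $h_\infty(x)=\overline{co}\,(Limsup_{c\to\infty}h_c(x))$ of \cite{RB}. Condition $(E_0)$ says that the exceptional sets are eventually empty. Equivalently, $c_n\to\infty$, $(u_n,v_n)\to(u,v)$ and $v_n\in h_{c_n}(u_n)$ imply $v\in H(u)$. For $H=h_\infty$ this is $(A5)$ of \cite{RB}. The restriction there to integer $c_n$ is immaterial, since $\Gr h_c=c^{-1}\Gr h$. The hypotheses of Theorem 3 of \cite{RB} imply $(H)$ and $(E_0)$ with $H=h_\infty$. Condition $(E_\kappa)$ becomes weaker as $\kappa$ increases.

\paragraph{}
Finally, for $1\le p<\infty$ we consider an integral version of the Lipschitz condition.
\begin{itemize}
\item[$\mathbf{(S_p)}$] $h$ is single-valued and continuous, $h\in W^{1,p}_{loc}$, and
$\displaystyle\sup_{R\ge1}R^{-d}\int_{B_R(0)}\n{Dh}^p<\infty$.
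\end{itemize}
By H\"older's inequality, $(S_p)$ becomes weaker as $p$ decreases.

\section{Stability in the presence of exceptional sets}\label{secstab}
\paragraph{}
Throughout this section we assume $(A1)$, $(A2)$, $(N_{q,s})$, $(H)$, $(E_\kappa)$ and (\ref{series}). Since $\sum a(n)=\infty$, condition (\ref{series}) forces $\kappa<1$.

Here is the plan. We divide the iterates by a large number $c$ and ask whether they cross a fixed band of level sets of a Lyapunov function for $H$. Inside the exceptional set the drift may point outward, and we have no control over the time spent there. We therefore project that set onto the axis of levels. At least half of the levels are far from the projection at every scale. Within distance $a(n)^\kappa$ of such a level, the noise is likely to miss the exceptional set, and the mean motion is inward. A smoothed measure of the good levels already passed is then a supermartingale up to summable errors.

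\subsection{Good levels of a Lyapunov function}
\begin{lemma}\label{lyap}
There are a smooth $V\ge0$ and constants $\ell\ge1$ and $R,\gamma,\eta>0$ such that $V(0)=0$, $\n{\nabla V}\le\ell$, $\n{D^2V}\le\ell$, $\{V\le4\}\subseteq\cB_R(0)$, and
\begin{equation}\label{inward}
\langle\nabla V(x),y\rangle\le-4\gamma\quad\text{whenever }\tfrac12\le V(x)\le4\text{ and }d\big((x,y),\Gr H\big)\le\eta.
\end{equation}
\end{lemma}
\begin{proof}
Homogeneity and linear growth give $\n y\le C\n x$ for $y\in H(x)$. Positive multiples of solutions of $\dot x\in H(x)$ are solutions. Hence $(H)$ gives $\n{x(t)}\le e^{CT}\delta^{\lfloor t/T\rfloor}\n{x(0)}$, and $(F2)$ applies.

Compose the resulting function with a smooth nondecreasing map that is the identity on $[0,5]$ and constant on $[7,\infty)$. The composition $V$ has bounded derivatives and is unchanged on $\{V\le5\}$. If (\ref{inward}) failed for every $\gamma=\eta=1/k$, compactness would give $(x,y)\in\Gr H$ with $\frac12\le V(x)\le4$ and $\langle\nabla V(x),y\rangle\ge0$. This contradicts $(F2)$.
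\end{proof}

Let $0<\theta\le1/(24\ell)$. Its value is fixed in Lemma~\ref{drift}, independently of $c$. By $(E_\kappa)$, for every sufficiently large $c$ we can choose balls with
\[
\mathcal E_c(\eta,R)\subseteq U:=\bigcup_i\cB_{\rho_i}(m_i),\qquad\sum_i\rho_i^\kappa\le\theta.
\]
If $\kappa=0$ there are no balls. Otherwise every $\rho_i\le1$. Let $\nu$ be the measure on $\R$ that places mass $\rho_i^\kappa$ at $V(m_i)$ for each $i$. The set of \textit{good levels} is
\[
G=\big\{b\in[2,3]:\ \nu([b-t,b+t])\le12\theta t\ \text{ for all }t>0\big\}.
\]

\begin{lemma}\label{levels}
The Lebesgue measure of $G$ satisfies $|G|\ge\frac12$. Let $0<a\le1$, $\Lambda\ge1$, $b\in G$ and $|V(z)-b|\le a^\kappa$. Then the balls of the cover that meet $\cB_{\Lambda a}(z)$ satisfy $\sum\rho_i^\kappa\le48\,\theta\ell\Lambda a^\kappa$.
\end{lemma}
\begin{proof}
On $[2,3]\setminus G$ the Hardy-Littlewood maximal function of $\nu$ exceeds $6\theta$. By the weak-type inequality this set has measure at most $3\nu(\R)/(6\theta)\le\frac12$.

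Put $d_i=|V(m_i)-b|$. Since $b\in G$, we have $\rho_i\le\rho_i^\kappa\le12\theta d_i\le d_i/(2\ell)$. If the $i$th ball meets $\cB_{\Lambda a}(z)$, then
\[
d_i\le\ell\rho_i+\ell\Lambda a+a^\kappa\le d_i/2+2\ell\Lambda a^\kappa .
\]
Thus $d_i\le4\ell\Lambda a^\kappa$. Now use the definition of $G$ with $t=4\ell\Lambda a^\kappa$.
\end{proof}

\subsection{One-step estimates for the rescaled iterates}
\paragraph{}
Put $\hat x_n=x_n/c$, $\hat y_n=y_n/c$ and $\hat M_n=M_n/c$. Then $\hat y_n\in h_c(\hat x_n)$ and $\n{\hat y_n}\le K(1+\n{\hat x_n})$. We observe the process just before the noise is added, at the $\mathcal F_n$-measurable point $\hat z_n=\hat x_n+a(n)\hat y_n$. We have
\begin{equation}\label{zstep}
\hat x_{n+1}=\hat z_n+a(n)\hat M_{n+1},\qquad
\hat z_{n+1}-\hat z_n=a(n)\hat M_{n+1}+a(n+1)\hat y_{n+1}.
\end{equation}
Write $v_n=V(\hat z_n)$ and $\Delta_n=v_{n+1}-v_n$.

\begin{lemma}\label{drift}
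There are $\theta$, $N_0$ and $C$, independent of $c$, such that the following hold for $n\ge N_0$ on the event $\{v_n\le3\}$.
\begin{itemize}
\item[(i)] $\n{\hat x_n}\le2R+1$ and $E_n|\Delta_n|^q\le Ca(n)^q$.
\item[(ii)] If $|v_n-b|\le a(n)^\kappa$ for some $b\in G$, then
\[
E_n\Delta_n\le-\gamma a(n)+2\gamma\,\big(a(n)-a(n+1)\big).
\]
\end{itemize}
\end{lemma}
\begin{proof}
The constants $C$ below do not depend on $c$, $n$, $\theta$ or $\Lambda$.

(i) Take $N_0$ with $Ka(N_0)\le\frac12$. Then $\n{\hat x_n}\le R+\frac12(1+\n{\hat x_n})$, which gives the first bound. It follows that $\n{\hat z_n-\hat x_n}\le Ca(n)$ and $E_n\n{\hat M_{n+1}}^q\le C$. Since $\n{\hat y_{n+1}}\le K(1+R+\n{\hat M_{n+1}})$, we also have $E_n\n{\hat y_{n+1}}^q\le C$. By (\ref{zstep}) and $a(n+1)\le a(n)$, we get $E_n\n{\hat z_{n+1}-\hat z_n}^q\le Ca(n)^q$. The second bound follows because $V$ is Lipschitz.

(ii) Put $X=\langle\nabla V(\hat x_{n+1}),\hat y_{n+1}\rangle$, so that $E_nX^2\le C$. Expand $V$ at $\hat z_n$. Using $E_n\hat M_{n+1}=0$ and $\n{\nabla V(\hat x_{n+1})-\nabla V(\hat z_n)}\le\ell a(n)\n{\hat M_{n+1}}$, we obtain
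\begin{equation}\label{taylor}
E_n\Delta_n\le a(n+1)E_nX+Ca(n)^2 .
\end{equation}
The hypothesis gives $v_n\ge1$, so $\n{\hat z_n}\ge1/\ell$. After increasing $N_0$ we have $\n{\hat x_n}\ge1/(2\ell)$. The small-ball bound with exponent $\kappa\le s$ now yields
\[
P_n\big(\hat x_{n+1}\in\cB_{\rho_i}(m_i)\big)\le K\Big(\frac{c\,\rho_i}{a(n)(1+\n{x_n})}\Big)^\kappa\le C\,\frac{\rho_i^\kappa}{a(n)^\kappa}.
\]
For $\Lambda\ge1$ let $\mathcal B=\{\n{\hat M_{n+1}}>\Lambda\}\cup\{\hat x_{n+1}\in U\}$. When $\n{\hat M_{n+1}}\le\Lambda$, only balls meeting $\cB_{\Lambda a(n)}(\hat z_n)$ can contain $\hat x_{n+1}$. Chebyshev's inequality and Lemma~\ref{levels} therefore give $P_n(\mathcal B)\le C(\Lambda^{-2}+\theta\Lambda)$.

Suppose that $\ell\Lambda a(N_0)\le\frac12$. Outside $\mathcal B$ we then have $\frac12\le V(\hat x_{n+1})\le4$ and $\hat x_{n+1}\notin\mathcal E_c(\eta,R)$, so $X\le-4\gamma$ by (\ref{inward}). By the Cauchy-Schwarz inequality,
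\[
E_nX\le-4\gamma+C(\Lambda^{-2}+\theta\Lambda)^{1/2}.
\]
Choose $\Lambda$ large and then $\theta$ small, so that the right side is at most $-2\gamma$. Finally choose $N_0$ so that $\ell\Lambda a(N_0)\le\frac12$ and the last term of (\ref{taylor}) is at most $\gamma a(n)$. Then $E_n\Delta_n\le-2\gamma a(n+1)+\gamma a(n)$, which is the claim.
\end{proof}

Define
\[
\psi(t)=\min\{1,(1+t)_+^q\},\qquad\Psi_n(v)=\int_G\psi\Big(\frac{v-b}{a(n)^\kappa}\Big)\,db .
\]
Then $\Psi_n(v)=0$ for $v\le1$, and $\Psi_n(v)=|G|\ge\frac12$ for $v\ge3$. Also $0\le\Psi_{n+1}\le\Psi_n$, because $a(n)$ is nonincreasing, while $\psi$ is nondecreasing and equals $1$ on $[0,\infty)$.

\begin{lemma}\label{super}
For $n\ge N_0$, on $\{v_n\le3\}$, and with $C$ independent of $c$,
\[
E_n\Psi_{n+1}(v_{n+1})\le\Psi_n(v_n)+C\big(a(n)^{q-\kappa(q-1)}+a(n)-a(n+1)\big).
\]
\end{lemma}
\begin{proof}
Put $w=a(n)^\kappa$, $\lambda=a(n)/w$ and $Y=\Delta_n/w$. By Lemma~\ref{drift}(i), $E_n|Y|^q\le C\lambda^q$ and $E_nY^2\le C\lambda^2$. It suffices to bound $E_n\Psi_n(v_{n+1})-\Psi_n(v_n)$. We split the levels $b\in G$ into three ranges.

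\textit{Levels $b\le v_n$.} The integrand already equals $1$ and cannot increase.

\textit{Levels $b\ge v_n+w$.} The integrand vanishes at $v_n$. At $v_{n+1}$ its integral over these levels is at most
\[
w\int_0^{Y_+}\min\{1,t^q\}\,dt\le w\min\{Y_+,Y_+^{q+1}\}\le w|Y|^q .
\]
The expected contribution is at most $Cw\lambda^q$.

\textit{Levels $v_n<b<v_n+w$.} If there is such a level in $G$, then Lemma~\ref{drift}(ii) applies. Put $u=1+(v_n-b)/w\in(0,1)$. The integrand changes from $u^q$ to at most $(u+Y)_+^q$. Since $q\ge2$,
\[
(u+Y)_+^q-u^q\le qu^{q-1}Y+C\big(u^{q-2}Y^2+|Y|^q\big).
\]
The conditional expectation of the right side is at most
\[
-q\gamma\lambda u^{q-1}+C\lambda^2u^{q-2}+C\lambda^q+2q\gamma\,\frac{a(n)-a(n+1)}{w}.
\]
The first two terms have a nonpositive sum unless $u\le C\lambda/(q\gamma)$. In that case their sum is at most a constant times $\lambda^q$. These levels have measure at most $w$, so they contribute at most $C\big(w\lambda^q+a(n)-a(n+1)\big)$.

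It remains to note that $w\lambda^q=a(n)^{q-\kappa(q-1)}$.
\end{proof}

\subsection{Stability theorem}
\begin{theorem}[Stability with exceptional sets]\label{stab}
Assume $(A1)$, $(A2)$, $(N_{q,s})$, $(H)$, $(E_\kappa)$ and (\ref{series}). Then almost surely the iterates (\ref{sri}) are bounded, and their limit set is a compact, internally chain transitive and invariant set of $\dot x\in h(x)$.
\end{theorem}
\begin{proof}
Fix $N\ge N_0$ and a large $c$, and let $\tau=\inf\{n\ge N:v_n\ge3\}$. On $\{v_N\le1\}\in\mathcal F_N$ we have $\Psi_N(v_N)=0$. Sum the inequality of Lemma~\ref{super} on this event up to time $\tau\wedge m$, take expectations, and let $m\to\infty$. This gives
\[
\tfrac12P(\tau<\infty,\ v_N\le1)\le\epsilon_N:=C\Big(a(N)+\sum_{n\ge N}a(n)^{q-\kappa(q-1)}\Big).
\]
If $\tau=\infty$, the iterates are bounded by Lemma~\ref{drift}(i). Therefore
\[
P\big(\sup_n\n{x_n}=\infty\big)\le2\epsilon_N+P\Big(V\Big(\frac{x_N+a(N)y_N}{c}\Big)>1\Big).
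\]
The number $\epsilon_N$ does not depend on $c$. Letting $c\to\infty$ and then $N\to\infty$ proves stability. The description of the limit set follows from $(F1)$.
\end{proof}

\section{An extension of the Borkar-Meyn theorem to Sobolev drifts}\label{secsob}
\paragraph{}
For Lipschitz drifts, $(R)$ implies $(E_0)$, as observed in Section 4 of \cite{RB}. The integral analogue is as follows.

\begin{lemma}\label{sob}
Assume $(A1)$, $(H)$, $(R)$ and $(S_p)$. Then $(E_\kappa)$ holds for every $\kappa\ge0$ with $\kappa>d-p$.
\end{lemma}
\begin{proof}
Fix $\eta,R,\Lambda>0$. By $(S_p)$ and a change of variables, $\int_{B_{R+1}(0)}\n{Dh_c}^p\le C_0$ for all $c\ge1$. Let $Z_c$ be the set of $x\in\cB_R(0)$ such that $\int_{B_r(x)}\n{Dh_c}^p>\Lambda r^\kappa$ for some $r\in(0,1]$. The Vitali covering lemma gives $\HC^\kappa(Z_c)\le5^\kappa C_0/\Lambda$. As $\Lambda$ is arbitrary, it suffices to show that $\mathcal E_c(\eta,R)\subseteq Z_c$ for large $c$.

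Let $x\in\cB_R(0)\setminus Z_c$ and $0<\rho\le1$. Denote by $A_c(x)$ the average of $h_c$ over $B_\rho(x)$. Apply the Poincar\'e inequality on the balls $B_{2^{-j}\rho}(x)$ and use the continuity of $h_c$. This gives
\[
\n{h_c(x)-A_c(x)}\le C\sum_{j\ge0}2^{-j}\rho\,\big(\Lambda(2^{-j}\rho)^{\kappa-d}\big)^{1/p}\le C\Lambda^{1/p}\rho^{(p+\kappa-d)/p}.
\]
For small $\rho$, independent of $c$ and $x$, this is at most $\eta/3$.

Let $H^\rho(x)$ be the closed convex hull of $H(\cB_\rho(x))$. For small $\rho$, the set $\{x\}\times H^\rho(x)$ lies within $\eta/3$ of $\Gr H$ for all $x\in\cB_R(0)$. Indeed, if $\rho_k\to0$, $(u_k,v_k)\to(u,v)$ and $v_k\in H^{\rho_k}(u_k)$, then upper-semicontinuity and convexity give $v\in H(u)$.

Fix $\rho$ with both properties. By Jensen's inequality,
\[
d\big(A_c(x),H^\rho(x)\big)\le C\rho^{-d}\int_{B_{R+1}(0)}d\big(h_c(u),H(u)\big)\,du .
\]
The right side does not depend on $x$, and it tends to zero by $(R)$ and dominated convergence. Once it is at most $\eta/3$, we have $x\notin\mathcal E_c(\eta,R)$.
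\end{proof}

\begin{corollary}\label{sobcor}
Assume $(A1)$, $(A2)$, $(N_{q,s})$, $(H)$, $(R)$ and $(S_p)$. If some $\kappa>d-p$ satisfies (\ref{series}), then the conclusions of Theorem~\ref{stab} hold.
\end{corollary}

\section{Counterexamples and sharp thresholds}\label{secex}
\paragraph{}
In this section $d\ge2$. In every example $H(x)=\{-x\}$, so $(H)$ holds.

\subsection{A drift that no noise can stabilize}
\begin{proposition}\label{channel}
Let $\omega:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. There is a smooth $h$ satisfying $(A1)$, $(R)$, $(S_{d-1})$ and $\n{Dh(x)}\le C\omega(\n x)$ with the following property. For every initial point, and all step sizes and noise satisfying $(A2)$ and $(N_{2,0})$, the iterates are almost surely unbounded.
\end{proposition}
\begin{proof}
Write $x=(u,x')\in\R\times\R^{d-1}$ and $\langle u\rangle=\sqrt{1+u^2}$. Choose $2\le m_1<m_2<\dots\to\infty$ with $\omega(m_k-1)\ge2^k$, and define the smooth function
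\[
w(u)=\sum_{k\ge1}2^{-k}\frac{m_k\langle u\rangle}{m_k+\langle u\rangle}.
\]
Termwise estimates give $\frac12\le w\le\langle u\rangle$, $|w'|\le w/\langle u\rangle$ and $|w''|\le3/\langle u\rangle$. They also give $w/\langle u\rangle\to0$ as $|u|\to\infty$. If $k$ is the least index with $\langle u\rangle\le m_k$, then $\langle u\rangle/w\le2^{k+1}\le4\omega(|u|)$.

Let $\chi:\R^{d-1}\to[0,1]$ be smooth, compactly supported away from $0$, and equal to $1$ near a unit vector $e$. Set
\[
g(x)=-u+2\langle u\rangle\,\chi\big(x'/w(u)\big),\qquad h(x)=\big(g(x),\ -x'+w(u)e+w'(u)g(x)e\big).
\]
Then $|g|\le3\langle u\rangle$, so $h$ has linear growth. Differentiation gives
\[
\n{Dh(x)}\le C+C\,\frac{\langle u\rangle}{w(u)}\,\mathbf 1\{\n{x'}\le Cw(u)\}.
\]
This proves the bound by $C\omega(\n x)$. Integrating first in $x'$, it also gives $\int_{B_R(0)}\n{Dh}^{d-1}\le CR^d$ for $R\ge1$. For fixed $x$ we have $\chi(cx'/w(cu))=0$ for large $c$, since the argument is either zero or tends to infinity. Hence $h_c(x)\to-x$.

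Along any solution of $\dot x=h(x)$, the vector $\zeta=x'-w(u)e$ satisfies $\dot\zeta=-\zeta$. Thus $x'/w(u)\to e$, and eventually $\dot u=-u+2\langle u\rangle\ge1$. No solution is bounded, so by $(F1)$ the iterates are bounded with probability zero.
\end{proof}

\subsection{A chain of cells that no ray detects}\label{cells}
\paragraph{}
The remaining examples are stochastic gradient algorithms, and they share the following geometry. Let $1\ge b_0\ge b_1\ge\dots$ be positive numbers tending to zero. Let $t_j\ge b_j$ be bounded, with $\sum t_j=\infty$. With $e_1,e_2$ the first two coordinate vectors, put
\[
R_0=1,\quad R_{j+1}=(1+t_j)R_j,\quad r_j=\frac{b_jR_j}{16},\quad z_j=R_je_1+4r_je_2,\quad D_j=\cB_{2r_j}(z_j).
\]
Then $R_j\to\infty$. The cells $D_j$ are disjoint, because $2r_j+2r_{j+1}\le\frac38t_jR_j<R_{j+1}-R_j$. We also have $\n{z_{j+1}-z_j}\le\frac32t_jR_j$, and
\begin{equation}\label{geom}
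\tfrac12R_j\le\n x\le2R_j,\qquad\n{x-z_{j+1}}\le2t_jR_j\qquad(x\in D_j).
\end{equation}
Every $x\in D_j$ has a positive second coordinate and satisfies $\n{x/R_j-e_1}\le b_j$. So the ray through $e_1$ meets no cell, and any other ray from the origin meets finitely many.

Given smooth functions $f_j$ supported in $D_j$, with $\n{\nabla f_j}\le CR_j$, define
\begin{equation}\label{obj}
F(x)=\tfrac12\n x^2+\sum_jf_j(x),\qquad h=-\nabla F .
\end{equation}
Then $F$ is smooth and $h$ satisfies $(A1)$. For each $x$ we have $h_c(x)=-x$ for all large $c$, so $(R)$ holds. If $S$ is the union of the supports of the $f_j$, then
\begin{equation}\label{supp}
\mathcal E_c(\eta,R)\subseteq c^{-1}\big(S\cap\cB_{cR}(0)\big).
\end{equation}
Finally, for $\lambda>0$ we have $t_jR_j^\lambda\le C(R_{j+1}^\lambda-R_j^\lambda)$, since the $t_j$ are bounded. Telescoping shows that
\begin{equation}\label{tele}
\epsilon_j\to0\quad\text{implies}\quad\sum_{j:\,R_j\le2R}\epsilon_jt_jR_j^\lambda=o(R^\lambda)\quad\text{as }R\to\infty .
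\end{equation}

In the next two examples and in Theorem~\ref{sharp} we take
\begin{equation}\label{power}
a(n)=(n+1)^{-\alpha},\quad\tfrac12<\alpha\le1,\qquad\kappa_0=\frac{q-1/\alpha}{q-1}\in(0,1].
\end{equation}
The series in (\ref{series}) then converges exactly when $\kappa<\kappa_0$.

\subsection{Escape through narrow wells}
\paragraph{}
Here each cell holds a local minimum of $F$. The noise occasionally throws the iterate into the next cell. To have mean zero it must push slightly backward at the other steps, and the well absorbs these pushes.

\begin{proposition}\label{wells}
Let $2\le q<\infty$ and assume (\ref{power}). There are an objective (\ref{obj}) satisfying $(E_{\kappa_0})$ and $(S_{d-\kappa_0})$, an initial point, and noise satisfying $(N_{q,d})$, such that $P(\n{x_n}\to\infty)>0$.
\end{proposition}
\begin{proof}
\textit{Parameters.} For $k\ge0$ let $I_k=\{n:2^k\le n+1<2^{k+1}\}$ and $\beta_k=2^{-k\alpha}$. Thus $\beta_k/2\le a(n)\le\beta_k$ on $I_k$. Put
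\[
\tau_k=(k+1)^{1/(q-1)}\beta_k^{\kappa_0},\qquad\pi_k=2^{-9}(\beta_k/\tau_k)^q,\qquad\mu_k=2^k\pi_k .
\]
We have $\tau_k\ge\beta_k$, and $\tau_k\to0$ exponentially fast. Since $\beta_k^{\,q-\kappa_0(q-1)}=2^{-k}$,
\[
\mu_k\tau_k=\frac{2^{-9}}{k+1}.
\]
Hence $\sum\mu_k\tau_k=\infty$ and $\sum1/\mu_k<\infty$. Divide the indices $j\ge0$ into consecutive groups numbered $k=0,1,\dots$, where group $k$ has $N_k=\lceil\mu_k/2\rceil$ elements. Note that $1\le N_k\le2^k$. For $j$ in group $k$ set $b_j=\beta_k$ and $t_j=\tau_k$. These sequences meet the requirements of Section~\ref{cells}, and $b_j^{\kappa_0}/t_j\to0$.

\textit{The objective.} Let $\chi$ be a smooth cut-off, equal to $1$ near $\cB_1(0)$ and supported in $B_2(0)$. Set
\[
Q_j(x)=\frac{\n{x-z_j}^2}{4b_j}-\frac{\n x^2}2,\qquad f_j(x)=\chi\Big(\frac{x-z_j}{r_j}\Big)\big(Q_j(x)-Q_j(z_j)\big).
\]
On $D_j$ we have $\n{\nabla Q_j}\le3R_j$ and $\n{D^2Q_j}\le C/b_j$. Therefore $\n{\nabla f_j}\le CR_j$ and $\n{D^2f_j}\le C/b_j$. With $p=d-\kappa_0$ this gives
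\[
\int\n{D^2f_j}^p\le Cb_j^{\kappa_0}R_j^d,\qquad(2r_j)^{\kappa_0}\le b_j^{\kappa_0}R_j^{\kappa_0}.
\]
Only cells with $R_j\le2R$ meet $\cB_R(0)$. So (\ref{tele}) with $\lambda=d$ gives $(S_p)$. With $\lambda=\kappa_0$, together with (\ref{supp}), it gives $(E_{\kappa_0})$.

On the well $W_j=\cB_{r_j}(z_j)$ we have $h(x)=-(x-z_j)/(2b_j)$. Consequently
\begin{equation}\label{hold}
x\in W_j,\quad0\le a\le2b_j,\quad\n m\le R_j/32\qquad\Longrightarrow\qquad x+a\,[h(x)+m]\in W_j .
\end{equation}
Indeed, the distance from the new point to $z_j$ is at most $(1-\frac a{2b_j})r_j+\frac{aR_j}{32}=r_j$.

\textit{The noise.} Let $\xi_{n+1}$ be uniform on the unit ball. For $n\in I_k$ let $\zeta_{n+1}$ be Bernoulli with mean $\pi_k$. All these variables are independent, and they generate the filtration. Start at $x_0=z_0$. If $n\in I_k$ and $x_n\in W_j$, put
\[
M_{n+1}=\frac{R_j}{64}\,\xi_{n+1}+(\zeta_{n+1}-\pi_k)J_n,\qquad
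J_n=\begin{cases}\dfrac{z_{j+1}-x_n-a(n)h(x_n)}{(1-\pi_k)\,a(n)}&\text{if $j$ is in group $k$},\\[2mm]0&\text{otherwise.}\end{cases}
\]
We check by induction that at each time $n\in I_k$ the iterate lies in a well $W_j$ whose group number is at most $k+1$. If this holds at time $n$, then $a(n)\le\beta_k\le2b_j$. By (\ref{hold}), $x_n+a(n)h(x_n)\in W_j$. So (\ref{geom}) gives
\[
\n{J_n}\le8R_j\tau_k/\beta_k,\qquad\pi_k\n{J_n}\le R_j/64 .
\]
If $j$ is not in group $k$, or if $\zeta_{n+1}=0$, then $\n{M_{n+1}}\le R_j/32$ and $x_{n+1}\in W_j$. In the remaining case $x_{n+1}=z_{j+1}+a(n)R_j\xi_{n+1}/64$. This point lies in $W_{j+1}$, because $a(n)\le2b_{j+1}$. The induction is complete.

The noise has conditional mean zero, and
\[
E_n\n{(\zeta_{n+1}-\pi_k)J_n}^q\le\pi_k\,(8R_j\tau_k/\beta_k)^q\le(8R_j)^q .
\]
The uniform term makes its conditional density at most $CR_j^{-d}$. Since $1+\n{x_n}$ is comparable to $R_j$, condition $(N_{q,d})$ holds.

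\textit{Escape.} Let $A_k$ be the event that $\sum_{n\in I_k}\zeta_{n+1}\ge N_k$. These events are independent and each has positive probability. Chebyshev's inequality gives $P(A_k^c)\le4/\mu_k$, which is summable. Hence $P(\bigcap_kA_k)>0$.

On $\bigcap_kA_k$, by induction on $k$, the iterate begins the block $I_k$ in the first well of group $k$. It makes $N_k$ jumps during the block and then waits in the first well of group $k+1$. Thus $\n{x_n}\to\infty$ on this event.
\end{proof}

\subsection{Escape along Cantor sets}
\paragraph{}
If the noise lives on a set of small dimension, the gradient can be changed at every point the iterates can reach, at negligible cost.

\begin{proposition}\label{cantor}
Assume (\ref{power}), and let $0\le s<1$ and $\kappa>s$. There are an objective (\ref{obj}) satisfying $(E_\kappa)$ and $(S_{d-s})$, an initial point, and noise satisfying $(N_{q,s})$ for every $q\ge2$, such that $\n{x_n}\to\infty$ almost surely.
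\end{proposition}
\begin{proof}
For $s>0$ let $\beta=2^{-1/s}<\frac12$. Let $\Gamma$ be the symmetric Cantor set of ratio $\beta$ in the segment $[-\frac12,\frac12]e_1$. Its $l$th generation consists of $\beta^{-ls}$ intervals of length $\beta^l$, whose midpoints are at least $(1-\beta)\beta^{l-1}$ apart. Its natural probability measure has mean zero and gives mass at most $C\rho^s$ to balls of radius $\rho$. For $s=0$ take $\Gamma=\{0\}$ and $\beta=\frac13$, with one interval centered at $0$ in each generation.

In both cases $\sigma:=\min\{1,(1-\beta)/(2\beta)\}>\frac12$. Fix a smooth cut-off $\chi$, equal to $1$ near $\cB_{1/2}(0)$ and supported in $B_\sigma(0)$.

Use the cells of Section~\ref{cells} with $b_n=t_n=a(n)$, and put
\[
\Gamma_n=z_n+r_n\Gamma,\qquad Q_n(x)=\frac{\n{x-z_{n+1}}^2}{2a(n)}-\frac{\n x^2}2 .
\]
By (\ref{geom}), $\n{\nabla Q_n}\le4R_n$ on $D_n$. For fixed $n$ define
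\[
g_l(x)=\sum_m\chi\Big(\frac{x-m}{r_n\beta^l}\Big)\big(Q_n(x)-Q_n(m)\big),
\]
where $m$ runs over the midpoints of the $l$th generation of $\Gamma_n$. The summands have disjoint supports contained in $D_n$. Hence, with $C$ independent of $n$ and $l$,
\begin{equation}\label{keep}
\n{\nabla g_l}\le CR_n,\qquad\nabla g_l=\nabla Q_n\ \text{ on }\Gamma_n .
\end{equation}

Let $p=d-s>1$. As $l\to\infty$ with $n$ fixed, $\n{D^2g_l}=O(\beta^{-l})$, while the support of $g_l$ has volume $O(\beta^{lp})$. So $D^2g_l$ is bounded in $L^p$. Since the volumes tend to zero, it converges weakly to zero in $L^p$. By Mazur's lemma, for any $l_0$ there is a finite convex combination $f_n$ of the functions $g_l$, $l\ge l_0$, with $\int\n{D^2f_n}^p\le2^{-n}$. It inherits (\ref{keep}).

The support of $f_n$ is covered by $\beta^{-l_0s}$ balls of radius $2r_n\beta^{l_0}$. As $\kappa>s$, we may choose $l_0$ so that this support has $\kappa$-dimensional content at most $2^{-n}$. The objective (\ref{obj}) then satisfies $(S_p)$. By (\ref{supp}), $\HC^\kappa(\mathcal E_c(\eta,R))\le2c^{-\kappa}$, so it satisfies $(E_\kappa)$ as well.

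By (\ref{keep}), $x+a(n)h(x)=z_{n+1}$ for all $x\in\Gamma_n$. Let the $\xi_n$ be independent samples from the natural measure on $\Gamma$. Take $x_0\in\Gamma_0$ and
\[
M_{n+1}=\frac{r_{n+1}}{a(n)}\,\xi_{n+1}.
\]
Then $x_n\in\Gamma_n$ for every $n$, so $\n{x_n}\to\infty$. The factor $r_{n+1}/a(n)$ lies between $R_n/32$ and $R_n/8$, so it is comparable to $1+\n{x_n}$. This gives $(N_{q,s})$ for every $q\ge2$.
\end{proof}

\subsection{The sharp thresholds}
\begin{theorem}\label{sharp}
Let $d\ge2$, $2\le q<\infty$ and $0\le s\le d$, and let $a(n)$ and $\kappa_0$ be given by (\ref{power}). Consider the recursions (\ref{sri}) that satisfy $(A1)$, $(N_{q,s})$ and $(H)$.
\begin{itemize}
\item[(i)] Let $\kappa\ge0$. All those satisfying $(E_\kappa)$ are stable if and only if $\kappa\le s$ and $\kappa<\kappa_0$.
\item[(ii)] Let $1\le p<\infty$. All those satisfying $(R)$ and $(S_p)$ are stable if and only if $p>d-\min\{s,\kappa_0\}$.
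\end{itemize}
Whenever the condition in (i) or (ii) fails, there is a counterexample in which $h=-\nabla F$, the function $F$ is smooth, $h_c(x)=-x$ for each $x$ and all large $c$, and $\n{x_n}\to\infty$ with positive probability.
\end{theorem}
\begin{proof}
(i) Sufficiency is Theorem~\ref{stab}. If $\kappa\ge\kappa_0$, use Proposition~\ref{wells}, recalling that $(N_{q,d})$ implies $(N_{q,s})$. If $s<\kappa<\kappa_0$, then $s<1$ and Proposition~\ref{cantor} applies.

(ii) Suppose that $p>d-\min\{s,\kappa_0\}$. If $s=0$, apply Corollary~\ref{sobcor} with $\kappa=0$. Otherwise apply it with any $\kappa$ such that $\max\{0,d-p\}<\kappa<\min\{s,\kappa_0\}$.

Suppose now that $p\le d-\min\{s,\kappa_0\}$. If $\kappa_0\le s$, the drift of Proposition~\ref{wells} satisfies $(S_p)$. If $s<\kappa_0$, the drift of Proposition~\ref{cantor} does. Both satisfy $(R)$.
\end{proof}

\begin{corollary}\label{gauss}
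Let $d\ge2$ and $1\le p<\infty$, and fix any step sizes satisfying $(A2)$. Let $M_{n+1}=(1+\n{x_n})\xi_{n+1}$, where $\xi_{n+1}$ is a standard Gaussian vector independent of $\mathcal F_n$. Then $(A1)$, $(H)$, $(R)$ and $(S_p)$ together imply stability if and only if $p>d-1$.
\end{corollary}
\begin{proof}
This noise satisfies $(N_{q,d})$ for every $q\ge2$. If $p>d-1$, choose $\kappa\in[0,1)$ with $\kappa>d-p$. Then choose $q$ with $q-\kappa(q-1)\ge2$ and apply Corollary~\ref{sobcor}. If $p\le d-1$, use Proposition~\ref{channel}.
\end{proof}

\section{Final discussion on the scope of the results}\label{disc}
\paragraph{}
The three examples fail for different reasons. In Proposition~\ref{channel} the mean flow itself escapes. In Propositions~\ref{wells} and~\ref{cantor} we have $|f_j|\le Cb_jR_j^2$, so $F(x)/\n x^2\to\frac12$ and every gradient trajectory is bounded. There the instability comes from the noise and from the discrete steps.

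The wells also explain the exponent in (\ref{series}). After rescaling, wells of radius $a$ can be placed at spacing about $a^\kappa$ with bounded $\kappa$-dimensional content. A bound on the $q$th moment lets the noise clear one gap with probability of order $a^{q(1-\kappa)}$. The expected progress per step is then of order $a^{q-\kappa(q-1)}$. Lemma~\ref{super} is the matching upper bound.

\paragraph{}
Some restrictions should be kept in mind. The small-ball bound is relative to $1+\n{x_n}$, so additive noise of fixed size is covered only through $s=0$. The proof of Theorem~\ref{stab} uses monotone step sizes, which \cite{RB} does not require. The necessity statements in Theorem~\ref{sharp} concern the whole class $(N_{q,s})$. The objectives are fitted to the step sizes, and the noise law in Proposition~\ref{wells} depends on time as well as on the state. Proposition~\ref{channel} and Corollary~\ref{gauss} involve no such fitting.

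\section{Conclusions}
\paragraph{}
The uniformity assumption $(A5)$ of Ramaswamy and Bhatnagar cannot be deleted, even for stochastic gradient descent on a smooth coercive objective. It can be weakened when the noise is spread out at the scale of the iterate. For power-law step sizes and $d\ge2$, Theorem~\ref{sharp} gives the exact range of admissible dimensions for the exceptional sets. It also gives the exact Sobolev threshold (\ref{threshold}) above which limits along rays suffice.

\paragraph{}
We have not shown that the series in (\ref{series}) is necessary for arbitrary nonincreasing step sizes. We also do not know whether the threshold changes when the law of the noise may depend only on the current state.

\end{document}
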